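# Online Rack Placement with Few Demand Attributes: Near-Optimal Regret and a Threshold at Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data center has a large number of capacity constraints, but a request for racks is described by only three quantities: space, power and cooling. This paper shows that the number of such attributes governs the cost of placing requests online. We consider $T$ i.i.d. requests with bounded rewards, $J\le T$ locations, and a fixed number $k\ge2$ of additive attributes, each varying within a fixed ratio. Up to logarithmic factors, the worst-case regret of the best online policy is
$$J+\sqrt T\quad\text{if }k\le5,\qquad\qquad J+\sqrt T\,J^{\frac12-\frac2{k-1}}\quad\text{if }k\ge6 .$$
General resource allocation bounds give only $\sqrt{JT}$. The single-sample online sampling optimization (OSO) algorithm of Baxi et al. (2025) attains our rate under linear constraints of bounded column weight, including their model with failover and multi-rack constraints. After one extra offline solve, it attains the rate under any downward-closed constraint on loads. The threshold at five attributes persists when requests cannot be rejected.

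## 1. Introduction

Baxi et al. (2025) formulated the placement of server racks as a multi-stage stochastic integer program and deployed a solution across Microsoft's data centers. Their algorithm, online sampling optimization (OSO), draws one sample path of future demand, solves the resulting deterministic problem, and implements the current decision. For online resource allocation with $d$ resources, they proved a relative loss of roughly $\sqrt{\log(dT)/B}$, where $B$ is the smallest capacity measured in requests.

The $1/\sqrt B$ law cannot be improved for general resource allocation. In a data center it makes a pessimistic prediction. If $T$ requests fill $J$ tile groups, then $B$ is at most of order $T/J$, and the guaranteed regret is no better than $\sqrt{JT}$. This is what one would lose if every tile group faced its own demand fluctuations in isolation. The guarantee also omits two features of the deployed problem: the constraints that link the racks of one request, and the obligation to accept requests for as long as possible.

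The general model ignores a basic fact about rack placement. The wiring is complicated but known in advance, and the only uncertain consumption data are a few attributes of each request. We ask how much of the $\sqrt{JT}$ loss is then unavoidable. Throughout, requests are i.i.d., the distribution can be sampled, and each attribute lies in $[1/\kappa,1]$. We make no density or non-degeneracy assumption. Our contributions are as follows.

- *A sharper guarantee for OSO.* Under linear constraints, single-sample OSO has regret $\widetilde O(J+\sqrt T)$ for $k\le5$ attributes and $\widetilde O(J+\sqrt TJ^{1/2-2/(k-1)})$ for $k\ge6$ (Theorem 1). The constant depends on $k$, on $\kappa$, and on the total constraint weight of a single location. It does not depend on the capacities or on the total number of constraints. For rack placement with an optimum of order $T$, the relative loss is $\widetilde O(J/T+1/\sqrt T)$ instead of $\widetilde O(\sqrt{J/T})$.
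- *A matching lower bound.* For $J\le T$, no online policy improves these worst-case rates by more than logarithmic factors, even if locations share no constraint (Theorem 2). Demand fluctuations can therefore always be pooled across the whole facility, up to logarithmic factors, exactly when there are at most five attributes.
- *Arbitrary architectures.* If OSO first fixes target loads from one sample path, the same rate holds for every downward-closed set of feasible loads, convex or not (Theorem 3).
- *Placement without rejection.* When the process stops at the first request that is not placed, the same upper bound holds up to a logarithmic factor, with $T$ replaced by the expected hindsight optimum. The threshold at five attributes is again sharp (Theorem 4).

Two observations drive the upper bounds. First, the dual problem has one price vector per location, but the surplus of a request depends only on the *convex hull* of these $J$ vectors. Convex bodies in $\mathbb R^k$ form a small class, however large $J$ is. Second, everything else that OSO loses is a sum of *nonnegative* reduced costs, and re-optimization keeps their conditional means small. Such sums concentrate multiplicatively, so they cost about $J$ rather than $\sqrt{JT}$.

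## 2. Literature Review

**Online resource allocation.** Relative losses of order $\sqrt{\log d/B}$ are attainable and, in general, necessary (Agrawal et al. 2014, Kesselheim et al. 2014, Gupta and Molinaro 2016, Devanur et al. 2019). Kesselheim et al. replace $d$ by the column sparsity, and Faw et al. (2026) treat limited samples in the large-budget regime. None of these bounds decays faster than $1/\sqrt B$. Another line of work obtains regret below $\sqrt T$ for a fixed number of resources, assuming finitely many types or regularity of the distribution (Vera and Banerjee 2021, Besbes et al. 2022, Chen and Wang 2025, Zhang 2026). We let the number of resources grow and restrict the number of attributes instead. Our lower bounds build on the $\sqrt B$ obstruction for the multi-secretary problem (Kleinberg 2005), in the three-value form of Arlotto and Gurvich (2019).

**Packing and data centers.** Our starting point is Baxi et al. (2025). We analyze their algorithm and reuse their observation that the real request is exchangeable with the sampled ones. Planning on a sample and then following the plan goes back to Rhee and Talagrand (1993). Related schemes give sublinear losses for scalar demands in bin packing (Liu and Li 2021) and in power allocation with failover (Mellou et al. 2023).

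**Dynamic matching and optimal transport.** The closest technique is that of Chen et al. (2023), who analyze a single-sample re-solving policy for one-to-one matching through the convergence of empirical optimal transport. In that literature, the entropy of convex functions produces a critical dimension of four (Chizat et al. 2020, Manole and Niles-Weed 2024). We borrow this use of convex entropy, and it is the source of our threshold $k-1=4$. Constant competitive ratios are now known for stochastic metric matching (Fakcharoenphol et al. 2026, Fan and Kang 2026). In the analysis of Chen et al., the unused supply remains an i.i.d. sample. That invariant is unavailable here, because locations accumulate many requests and share constraints. Our reduced-cost argument replaces it.

## 3. The Rack Placement Problem with Additive Attributes

### 3.1 Problem Statement and Notation

**Inputs: demand.** Requests $\xi_1,\dots,\xi_T$ arrive one at a time, independently from a distribution $\mathcal D$. A request has a reward $r\in[0,1]$ and an attribute vector $\theta\in[1/\kappa,1]^k$, where $k\ge2$ and $\kappa\ge1$.

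**Decisions.** There are $J$ locations. Each request comes with a finite menu of placements $z\in\mathbb R_+^J$ with $\sum_jz_j=1$. The menu contains all unit vectors $\mathbf e_1,\dots,\mathbf e_J$ and may also allow splits. Placement $z$ earns $r$ and adds $z_j\theta$ to the load $L_j\in\mathbb R^k_+$ of each location $j$. Rejection is denoted by $z=0$. Decisions are immediate and irrevocable.

**Inputs: architecture.** The load matrix $L=(L_1,\dots,L_J)$ must stay in a nonempty set $\mathcal K\subseteq\mathbb R_+^{J\times k}$ that is downward closed in $\mathbb R_+^{J\times k}$. The architecture is *linear* if $\mathcal K$ is given by
$$\sum_{j=1}^Ja_{\ell j}\cdot L_j\le b_\ell,\qquad \ell=1,\dots,d,\tag{1}$$
with $a_{\ell j}\in\mathbb R^k_+$ and $b\ge0$. We scale each constraint so that its nonzero coefficient vectors satisfy $\|a_{\ell j}\|_1\ge1$. The *column weight* is
$$\Delta=\max\Big\{1,\ \max_j\sum_\ell\|a_{\ell j}\|_1\Big\}.$$
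A *box architecture* only bounds each coordinate of each $L_j$. It is linear, with $\Delta=k$.

**Objective.** Let $\mathrm{OPT}$ be the largest reward attainable in hindsight, and let $\mathrm{ALG}$ be the reward of a policy. The regret is $\mathbb E[\mathrm{OPT}-\mathrm{ALG}]$. Constants $c_k,C_k>0$ depend only on $k$ and may change between occurrences.

### 3.2 The Data Center Model as a Special Case

In the formulation of Baxi et al. (2025, Section 3.2), the locations are tile groups. A request for $n$ racks, each needing power $\rho$ and cooling $\gamma$, has $\theta=(n,n\rho,n\gamma)$, with each coordinate divided by its largest possible value. Its menu consists of all distributions of the $n$ racks over the tile groups of one row. This encodes the multi-rack linking constraints.

The space, cooling, power and failover constraints have the form (1), with coefficients $0$, $1$ or $2$ after scaling. Suppose each room has its own $U$ top-level power devices. Failover constraints involving two different rooms are then implied by the regular power constraints. A tile group appears in one space constraint, one cooling constraint and six regular power constraints. For each of its six devices, its failover coefficients sum to $U$. Hence $k=3$ and $\Delta\le8+6U$, for any number of rooms.

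## 4. Online Sampling Optimization (OSO)

### 4.1 The Algorithms

**Algorithm 1 (single-sample OSO; Baxi et al. 2025).** For $t=1,\dots,T$:

- *Observe* the request $\xi_t$.
- *Sample* $T-t$ fresh requests from $\mathcal D$.
- *Optimize* the placement of these $T-t+1$ requests in the residual capacities. The solver receives them in uniformly random order.
- *Implement* the decision found for $\xi_t$.

The random order ensures that ties are broken symmetrically. For linear architectures, our analysis needs only a feasible solution whose value is within $Jk$ of the linear programming (LP) relaxation. An integer optimum has this property, and so does a rounded LP solution that can be computed in polynomial time (Lemma 1).

**Algorithm 2 (OSO with frozen loads).** Sample $T$ requests and solve the hindsight problem for them over $\mathcal K$. Let $\widetilde L$ be the resulting loads. Run Algorithm 1 on the real requests with the box architecture $\{L:0\le L\le\widetilde L\}$.

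### 4.2 Theoretical Results: Regret Guarantees

Define
$$\Gamma_k(T,J)=J\log^2\!\Big(e+\frac TJ\Big)+\sqrt T\,G_k(J),\qquad G_k(J)=\begin{cases}1&k\le4,\\ \log(eJ)&k=5,\\ \big(J\log(eJ)\big)^{\frac12-\frac2{k-1}}&k\ge6.\end{cases}$$

**Linear architectures.** Our main result concerns the unmodified algorithm.

**Theorem 1.** *For every distribution $\mathcal D$ as in Section 3.1 and every linear architecture with column weight $\Delta$, Algorithm 1 has regret at most $C_k\,\kappa\Delta\,\Gamma_k(T,J)$.*

**Corollary 1.** *In the data center model of Section 3.2, with $\kappa$ and $U$ fixed, single-sample OSO has regret $O\big(J\log^2(e+T/J)+\sqrt T\big)$.*

The proof, in EC.1, tracks the collected reward plus the fluid value of the remaining problem. It (i) bounds demand fluctuations uniformly over prices through their convex hull (Lemma 2); (ii) bounds the expected reduced cost of each decision, at any prices, by the current suboptimality of those prices (Lemma 3); and (iii) deduces that the tracked quantity falls little while a quarter of the remaining horizon elapses (Lemmas 4 and 5).

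The next result matches Theorem 1 within a factor $O(\log^2T)$ for fixed $k$, $\kappa\ge2$ and $\Delta\ge k$.

**Theorem 2.** *Let $k\ge2$, $T\ge2$ and $1\le J\le T$. There is an instance with a box architecture and $\kappa=2$ on which every online policy, even one that knows $\mathcal D$, has regret at least*
$$c_k\Big(J+\sqrt T+\sqrt T\,J^{\frac12-\frac2{k-1}}\Big).$$

The construction gives the locations different capacity profiles, separated by about $\eta=J^{-1/(k-1)}$. With strictly concave rewards, serving one profile by a mixture of others costs about $\eta^2$ per request. This leaves room for $J$ separate multi-secretary problems with stakes of order $\eta^2$.

**Arbitrary architectures.** Freezing the loads removes all dependence on the form of the constraints.

**Theorem 3.** *For every distribution $\mathcal D$ as in Section 3.1 and every downward-closed $\mathcal K$, Algorithm 2 has regret at most $C_k\,\kappa\,\Gamma_k(T,J)$.*

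Thus one deterministic problem over $\mathcal K$, followed by linear programs, solves the multi-stage problem to this accuracy.

**Placement without rejection.** Now let the i.i.d. sequence be infinite and let $\mathcal K$ be bounded. Let $N$ be the largest $n$ such that the first $n$ requests can all be placed in hindsight. Let $\tau\le N$ be the number of requests that a policy places before its first rejection. This is the performance measure that Baxi et al. use under their precedence constraints.

**Theorem 4.** *(a) For every distribution as in Section 3.1 and every bounded downward-closed $\mathcal K$, there is a sampling-based policy such that, with $\bar N=\mathbb E[N]$,*
$$\mathbb E[N-\tau]\le C_k\,\kappa^2\Big(\Gamma_k(\bar N,J)+\sqrt{\bar N\log(e+\bar N)}\Big).$$

*(b) There is an absolute constant $C_1$ with the following property. For $J\ge C_1$ and $T\ge C_1J$, some linear instance with $\kappa=2$ has $|\bar N-T|\le5\sqrt T$, and every online policy on it satisfies*
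$$\mathbb E[N-\tau]\ge c_k\sqrt T\max\Big\{1,\,J^{\frac12-\frac2{k-1}}\Big\}-1 .$$

The policy and the hindsight solution place prefixes of the same sequence. Part (a) therefore also bounds the additional power that the policy leaves unused, in units of the largest request.

**Discussion.** In the deployment of Baxi et al., managers can override recommendations. The guarantee degrades at most linearly in the number of overrides.

**Proposition 1.** *In the setting of Theorem 1, suppose that a random number $q$ of the decisions of Algorithm 1 are replaced by other feasible decisions, chosen without knowledge of future requests. The regret bound increases by at most $6\kappa\Delta\,\mathbb E[q]$.*

Some restriction on the range of the attributes is needed for pooling.

**Proposition 2.** *If $\kappa$ may depend on $T$ and $J$, then for $T\ge C_1J$ there is a box instance with $k=2$ on which every online policy has regret $\Omega(\sqrt{JT})$.*

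Our bounds are informative when the *average* number $T/J$ of requests per location is large. Individual capacities may be small. When $J$ is comparable to $T$, as in the simulated data center of Baxi et al., Theorem 2 shows that no sublinear guarantee holds for all distributions.

## 5. Conclusion

For i.i.d. demand with at most five additive attributes of bounded range, online placement loses a polylogarithmic number of requests per location, plus one square-root fluctuation for the entire facility. With six or more attributes, the worst-case fluctuation term grows polynomially in the number of locations. Single-sample OSO attains both rates up to logarithmic factors.

Several gaps remain. We have not determined the exact logarithmic factors, and we have not proved that the term $J$ is necessary in the model without rejection. The lower bounds use discrete distributions that depend on $T$ and $J$, so better rates may hold under density assumptions.

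---

# Electronic Companion

## EC.1 Proof of Theorem 1

### EC.1.1 Preliminaries

Put $M=\kappa\Delta\ge1$ and
$$\mathcal Z=\Big\{z\in\mathbb R_+^J:\sum_jz_j\le1\Big\},\qquad\Lambda=\big\{(\lambda_1,\dots,\lambda_J):\lambda_j\in\mathbb R^k_+,\ \|\lambda_j\|_1\le M\big\}.$$
Resource prices $p\in\mathcal P=[0,\kappa]^d$ induce location prices $\lambda_j(p)=\sum_\ell p_\ell a_{\ell j}$, and $\lambda(p)\in\Lambda$. For $\lambda\in\Lambda$ and $z\in\mathcal Z$, define the *surplus* and the *reduced cost* by
$$\phi_\lambda(\xi)=\Big(r-\min_j\lambda_j\cdot\theta\Big)^+\in[0,1],\qquad g_\lambda(\xi,z)=\phi_\lambda(\xi)-\sum_jz_j(r-\lambda_j\cdot\theta)\in[0,2M].$$
Write $\bar\phi_\lambda=\mathbb E[\phi_\lambda(\xi)]$. Let $\mathrm{LP}(\xi_{1:n};b)$ be the hindsight optimum for $n$ requests and capacities $b$ when every $z\in\mathcal Z$ is allowed and earns $r\sum_jz_j$.

**Lemma 1.** *For all requests $\xi_{1:n}$ and all $b\ge0$,*
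$$\mathrm{LP}(\xi_{1:n};b)=\min_{p\in\mathcal P}\Big\{p\cdot b+\sum_{i=1}^n\phi_{\lambda(p)}(\xi_i)\Big\}.$$
*Moreover, some feasible solution with all $z_i\in\{0,\mathbf e_1,\dots,\mathbf e_J\}$ has value at least $\mathrm{LP}(\xi_{1:n};b)-Jk$.*

*Proof.* LP duality gives the formula with the minimum over all $p\ge0$. Replace each $p_\ell$ by $\min\{p_\ell,\kappa\}$. If this changes $\lambda_j$, then some resource with $a_{\ell j}\ne0$ now has price $\kappa$. In that case $\lambda_j\cdot\theta\ge\|a_{\ell j}\|_1\ge1\ge r$ both before and after the change. So no surplus changes, and $p\cdot b$ does not increase.

For the second claim, fix the loads of an optimal LP solution. This imposes $Jk$ linear equations on $\mathcal Z^n$. Take a reward-maximizing vertex of the resulting polytope. Each block $z_i$ that is not a vertex of $\mathcal Z$ can move both ways along some direction within $\mathcal Z$. If there were more than $Jk$ such blocks, a nontrivial combination of their directions would preserve the equations, which is impossible at a vertex. Setting these blocks to zero preserves feasibility and loses at most $Jk$. ∎

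We use the following net twice. For $\varepsilon\in(0,1]$, round each coordinate of $\lambda\in\Lambda$ down to a multiple of $M\varepsilon/k$. The rounded vectors $\lambda'$ form a set $\Lambda_\varepsilon\subseteq\Lambda$, and
$$|\Lambda_\varepsilon|\le(1+k/\varepsilon)^{Jk},\qquad\|\phi_\lambda-\phi_{\lambda'}\|_\infty\le M\varepsilon,\qquad\|g_\lambda-g_{\lambda'}\|_\infty\le2M\varepsilon.\tag{EC.1}$$

We also use two classical results.

- *Bronshtein (1976).* For $k\ge2$ and $\varepsilon\in(0,1]$, the nonempty compact convex subsets of the unit ball of $\mathbb R^k$ have an $\varepsilon$-net in Hausdorff distance of size at most $\exp(C_k\varepsilon^{-(k-1)/2})$.
- *Dudley's bound* (van der Vaart and Wellner 1996, Corollary 2.2.8). Let $\mathcal F$ be a class of $[0,1]$-valued functions with sup-norm covering numbers $\mathcal N(u)$. For independent uniform signs $\sigma_i$ and any points $\xi_i$,
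$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n\sigma_if(\xi_i)\Big|\le C\sqrt n\int_0^1\sqrt{1+\log\mathcal N(u)}\,du .$$

### EC.1.2 Lemma 2: Demand fluctuations are small at all prices

For i.i.d. requests, define
$$W_n=\max_{n'\le n}\ \sup_{\lambda\in\Lambda}\Big|\sum_{i=1}^{n'}\big(\phi_\lambda(\xi_i)-\bar\phi_\lambda\big)\Big|.$$

**Lemma 2.** *We have $\mathbb E[W_n]\le C_kM\sqrt n\,G_k(J)$. For $s\ge0$, $\mathbb P(W_n>\mathbb E[W_n]+\sqrt{ns})\le e^{-s}$.*

*Proof.* The quantity $\min_j\lambda_j\cdot\theta$ is the minimum of a linear function over $\mathrm{conv}\{\lambda_1,\dots,\lambda_J\}$. This convex set lies in the ball of radius $M$. Moving it by $u$ in Hausdorff distance changes the minimum by at most $\|\theta\|_2u\le\sqrt k\,u$. Bronshtein's theorem and (EC.1) therefore bound the covering numbers of $\{\phi_\lambda\}$ by
$$1+\log\mathcal N(M\varepsilon)\le C_k\min\big\{\varepsilon^{-(k-1)/2},\ J\log(e/\varepsilon)\big\},\qquad0<\varepsilon\le1 .$$

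Symmetrization and Lévy's maximal inequality give $\mathbb E[W_n]\le4\,\mathbb E\sup_\lambda|\sum_{i\le n}\sigma_i\phi_\lambda(\xi_i)|$. By Dudley's bound, for any $\varepsilon_0\in(0,1]$,
$$\mathbb E[W_n]\le C_kM\sqrt n\left(\int_0^{\varepsilon_0}\sqrt{J\log(e/\varepsilon)}\,d\varepsilon+\int_{\varepsilon_0}^1\varepsilon^{-(k-1)/4}\,d\varepsilon\right).$$

Choose $\varepsilon_0=(J\log(eJ))^{-2/(k-1)}$. The first integral is at most $C_k\varepsilon_0\sqrt{J\log(eJ)}\le C_kG_k(J)$. The second is at most $4$ for $k\le4$, equals $\log(1/\varepsilon_0)$ for $k=5$, and is at most $4\varepsilon_0^{1-(k-1)/4}$ for $k\ge6$. In each case it is at most $C_kG_k(J)$.

Changing one request changes $W_n$ by at most $1$. The tail bound follows from McDiarmid's inequality. ∎

Define the fluid value $F_n(b)=\min_{p\in\mathcal P}\{p\cdot b+n\bar\phi_{\lambda(p)}\}$. By Lemma 1,
$$|\mathrm{LP}(\xi_{1:n};b)-F_n(b)|\le W_n\quad\text{simultaneously for all }b\ge0.\tag{EC.2}$$
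Taking expectations in Lemma 1 at the fluid minimizer also gives $\mathbb E[\mathrm{OPT}]\le F_T(b)$.

### EC.1.3 Lemma 3: Re-optimization controls reduced costs

Just before request $t$ arrives, let $n_t=T-t+1$ be the number of remaining requests, $b^t$ the residual capacities, and $R_t$ the reward collected so far. Let $\mathbb E_t$ denote expectation conditional on the history at that moment, and let $z_t$ be the decision of OSO. Define
$$U_t(p)=R_t+p\cdot b^t+n_t\bar\phi_{\lambda(p)},\qquad V_t=\min_{p\in\mathcal P}U_t(p)=R_t+F_{n_t}(b^t).$$
For $\lambda=\lambda(p)$, we have $p\cdot(b^t-b^{t+1})=\sum_jz_{tj}\,\lambda_j\cdot\theta_t$. Hence
$$U_{t+1}(p)-U_t(p)=\big(\phi_\lambda(\xi_t)-\bar\phi_\lambda\big)-g_\lambda(\xi_t,z_t).\tag{EC.3}$$
Put $\delta_n=\mathbb E[W_n]+Jk$, which is nondecreasing in $n$.

**Lemma 3.** *For every $t\le T$, simultaneously for all $p\in\mathcal P$,*
$$\mathbb E_t\big[g_{\lambda(p)}(\xi_t,z_t)\big]\le\frac{U_t(p)-V_t+\delta_{n_t}}{n_t}.$$

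*Proof.* Fix the history, and write $n=n_t$ and $\lambda=\lambda(p)$. Let $\xi'_1,\dots,\xi'_n$ be the shuffled input of the solver. Let $z'_1,\dots,z'_n$ be its output and $Y$ its value.

The shuffled requests are i.i.d., and the position of the real request is uniform and independent of them. Therefore
$$n\,\mathbb E_t[g_\lambda(\xi_t,z_t)]=\mathbb E_t\Big[\sum_ig_\lambda(\xi'_i,z'_i)\Big]=n\bar\phi_\lambda-\mathbb E_t[Y]+\mathbb E_t\Big[\sum_{i,j}z'_{ij}\,\lambda_j\cdot\theta'_i\Big].$$
By feasibility, the last sum is at most $p\cdot b^t$. By Lemma 1 and (EC.2), $\mathbb E_t[Y]\ge F_n(b^t)-\delta_n$. Substituting these two bounds proves the claim. ∎

### EC.1.4 Lemmas 4 and 5: The loss in one phase is small

A *phase* starts at a time $t_0$ with $n=n_{t_0}\ge4J$ and covers periods $t_0,\dots,t_1-1$, where $t_1=t_0+\lfloor n/4\rfloor$. Define
$$W=\max_{t_0\le t\le t_1}\sup_{\lambda\in\Lambda}\Big|\sum_{i=t_0}^{t-1}\big(\phi_\lambda(\xi_i)-\bar\phi_\lambda\big)\Big|,$$
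$$Q=\max_{t_0\le t\le t_1}\sup_{\lambda\in\Lambda}\sum_{i=t_0}^{t-1}\Big(g_\lambda(\xi_i,z_i)-2\,\mathbb E_i[g_\lambda(\xi_i,z_i)]\Big).$$

**Lemma 4.** *On every sample path, $V_{t_0}-V_{t_1}\le5W+3Q+2\delta_n$.*

*Proof.* Choose $(t,p)$ to minimize $U_t(p)$ over $t_0\le t\le t_1$ and $p\in\mathcal P$, and call the minimum $v$. Put $\lambda=\lambda(p)$ and $H=U_{t_0}(p)-v\ge0$. Then $V_{t_0}-V_{t_1}\le H$.

Consider a period $i$ of the phase. Reduced costs are nonnegative, so (EC.3) gives $U_i(p)\le U_{t_0}(p)+W$. Also $V_i\ge v$ and $n_i\ge3n/4$. Lemma 3 bounds the function $p\mapsto\mathbb E_i[g_{\lambda(p)}(\xi_i,z_i)]$ everywhere on $\mathcal P$, so we may evaluate it at our path-dependent $p$. Summing over at most $n/4$ periods,
$$\sum_{i=t_0}^{t-1}\mathbb E_i[g_\lambda(\xi_i,z_i)]\le\frac{H+W+\delta_n}{3}.$$
Now sum (EC.3) from $t_0$ to $t-1$:
$$H\le W+\sum_{i=t_0}^{t-1}g_\lambda(\xi_i,z_i)\le W+Q+\frac23\,(H+W+\delta_n).$$
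Rearranging gives $H\le5W+3Q+2\delta_n$. ∎

**Lemma 5.** *For $s\ge0$, with probability at least $1-e^{-s}$,*
$$Q\le C_kM\big(J\log(e+n/J)+\sqrt{ns}\big).$$

*Proof.* Fix $\lambda$ and put $X_i=g_\lambda(\xi_i,z_i)/(2M)\in[0,1]$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E_i[e^{X_i}]\le e^{2\mathbb E_i[X_i]}$. Thus $\exp\big(\sum_{i=t_0}^{t-1}(X_i-2\mathbb E_i[X_i])\big)$ is a nonnegative supermartingale starting at $1$. It ever exceeds $e^x$ with probability at most $e^{-x}$.

Take a union bound over $\Lambda_\varepsilon$ with $\varepsilon=J/n$. By (EC.1), rounding $\lambda$ changes each summand of $Q$ by at most $6M\varepsilon$. So with probability at least $1-e^{-s}$,
$$Q\le6MJ+2M\big(Jk\log(1+kn/J)+s\big).$$
We also always have $Q\le2Mn$. The claim follows because $\min\{n,s\}\le\sqrt{ns}$. ∎

### EC.1.5 Proof of Theorem 1

We show that for every $s\ge0$, with probability at least $1-e^{-s}$,
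$$\mathrm{ALG}\ge F_T(b)-C_kM\big(\Gamma_k(T,J)+\sqrt{Ts}\big).\tag{EC.4}$$

Run consecutive phases $h=0,1,\dots$ until fewer than $4J$ requests remain. Since $\lfloor n/4\rfloor\ge n/8$ for $n\ge4$, phase $h$ starts with $n^{(h)}\le(7/8)^hT$ requests. There are therefore $O(\log(e+T/J))$ phases.

Apply Lemmas 2 and 5 in phase $h$ with parameter $s+h+2$. The total failure probability is at most $2\sum_he^{-s-h-2}\le e^{-s}$. Outside the failure event, Lemma 4 bounds the decrease of $V_t$ in phase $h$ by
$$C_kM\Big(J\log(e+T/J)+\sqrt{n^{(h)}}\,\big(G_k(J)+\sqrt{s+h+2}\big)\Big).$$
These bounds sum to at most $C_kM(\Gamma_k(T,J)+\sqrt{Ts})$.

Initially $V_1=F_T(b)$. When the phases end, $V_t\le U_t(0)\le\mathrm{ALG}+4J$. This proves (EC.4). Integrating over $s$ gives
$$\mathbb E[\mathrm{ALG}]\ge F_T(b)-C_kM\,\Gamma_k(T,J).\tag{EC.5}$$
The theorem follows from $F_T(b)\ge\mathbb E[\mathrm{OPT}]$. ∎

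### EC.1.6 Proof of Proposition 1

Define $Q$ using the recommended decisions. Lemmas 3 and 5 are then unchanged. Identity (EC.3) holds for the implemented decisions. Their reduced costs are nonnegative, and each override raises a reduced cost by at most $2M$.

In a phase with $q'$ overrides, the proof of Lemma 4 therefore applies with $Q+2Mq'$ in place of $Q$. This adds $6Mq'$ to its bound. Sum over phases and take expectations. ∎

## EC.2 Arbitrary Architectures

In this section, $\mathrm{LP}$, $F_n$ and $W_n$ refer to box architectures, so $M=\kappa k$. A tilde marks quantities computed from the preliminary sample.

### EC.2.1 Proof of Theorem 3

The policy is feasible because $\widetilde L\in\mathcal K$ and $\mathcal K$ is downward closed. The optimal placement of the sample fits in the box $\widetilde L$. Since (EC.2) holds for all capacities at once,
$$F_T(\widetilde L)\ge\mathrm{LP}(\widetilde\xi_{1:T};\widetilde L)-\widetilde W_T\ge\widetilde{\mathrm{OPT}}-\widetilde W_T .$$
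The real requests are independent of the sample, so (EC.5) applies conditionally on the sample. Take expectations, and use $\mathbb E[\widetilde{\mathrm{OPT}}]=\mathbb E[\mathrm{OPT}]$ and Lemma 2. ∎

### EC.2.2 Proof of Theorem 4(a)

Set all rewards to $1$. Define
$$h_n=C_k'\,\kappa\Big(\Gamma_k(n,J)+\sqrt{n\log(e+n)}\Big).$$
By Lemma 2 and (EC.4) with $s=3\log n$, we can choose $C'_k$ so that two bounds hold for every $n\ge1$:

1. $\mathbb P(W_n>h_n/2)\le n^{-3}$.
2. For any box and any horizon $T\le n$, Algorithm 1 falls more than $h_n/2$ below the fluid value with probability at most $n^{-3}$.

*The policy.* Sample requests until they can no longer all be placed. Let $n=\widetilde N$ be the length of the longest feasible prefix, and let $\widetilde L\in\mathcal K$ be the loads of a placement of that prefix.

If $n\le\kappa(h_n+J)$, place the real requests arbitrarily. Otherwise set
$$\alpha=\kappa(h_n+J)/n,\qquad T=\lfloor(1-\alpha)n\rfloor .$$
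Run Algorithm 1 for $T$ periods in the box $(1-\alpha)\widetilde L$. Any request that it rejects goes to the reserve capacity $\alpha\widetilde L$. After period $T$, or once the reserve is exhausted, continue with arbitrary feasible placements.

*Size of the reserve.* Let $\underline L_j$ be the smallest coordinate of $\widetilde L_j$. All attributes are at least $1/\kappa$, so $\sum_j\underline L_j\ge n/\kappa$. All attributes are at most $1$, so the reserve at location $j$ holds any $\lfloor\alpha\underline L_j\rfloor$ requests. In total it holds at least $\alpha n/\kappa-J=h_n$ requests, whatever their attributes.

*Use of the reserve.* Since $1-\alpha\ge T/n$, the definition of $F$ and (EC.2) give
$$F_T\big((1-\alpha)\widetilde L\big)\ge\frac TnF_n(\widetilde L)\ge\frac Tn\big(n-\widetilde W_n\big)\ge T-\widetilde W_n .$$
If neither of the bad events in items 1 and 2 occurs, at most $h_n$ requests go to the reserve, and so $\tau\ge T$. Thus, outside the bad events, $\widetilde N-\tau\le\kappa(h_{\widetilde N}+J)+1$ in both branches of the policy.

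*Expected loss.* For each $n$, the probability that $\widetilde N=n$ and a bad event occurs is at most $2n^{-3}$. Hence
$$\mathbb E[\widetilde N-\tau]\le\kappa\,\mathbb E[h_{\widetilde N}+J]+1+2\sum_{n\ge1}n^{-2}.$$
The function $n\mapsto h_n$ is concave on $[0,\infty)$, and $\widetilde N$ has the same distribution as $N$. Jensen's inequality completes the proof. ∎

## EC.3 Lower Bounds

In all constructions, menus contain only the unit vectors, and unused locations have zero capacity.

### EC.3.1 Lemma 6: Parallel selection problems

Consider $m$ sites, and put $B=\lfloor T/(2m)\rfloor$, assumed positive. Request $t$ has a uniformly random site $i_t$ and a grade $v_t\in\{0,1,2\}$. For each site $i$,
$$\mathbb P(i_t=i,\ v_t=2)=B/T,\qquad\mathbb P(i_t=i,\ v_t=1)=\sqrt B/T,$$
and the remaining probability goes to grade $0$.

Let $S_n$ be the sum, over sites, of the $B$ largest grades among the first $n$ requests. Let $\mu_i$ be the $B$-th largest grade at site $i$ among the first $T$ requests. In both definitions, pad with zeros if necessary. Then
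$$S_T=B\sum_i\mu_i+\sum_{t\le T}(v_t-\mu_{i_t})^+ .$$
For selection decisions $y_t\in\{0,1\}$, define
$$D=\sum_{t\le T}\Big[(v_t-\mu_{i_t})^+-y_t(v_t-\mu_{i_t})\Big].$$
Every summand is nonnegative. If at most $B$ requests are selected at each site, then
$$S_T-\sum_{t\le T}y_tv_t\ge D.\tag{EC.6}$$

**Lemma 6.** *There are absolute constants $c_0,C_0>0$ such that, for $T\ge C_0m$, every non-anticipative selection rule has $\mathbb E[D]\ge c_0\sqrt{mT}$.*

*Proof.* Taking $C_0$ large makes $B$ large. Fix a site $i$. Let $H_1$ and $K_1$ count its requests of grades $2$ and $1$ in the first $\lfloor T/2\rfloor$ periods. Let $H_2$ and $K_2$ be the counts in the remaining periods. By Chebyshev's inequality, the event
$$E=\big\{|H_1-\mathbb EH_1|\le2\sqrt B,\quad\sqrt B/4\le K_1\le\sqrt B\big\}$$
has probability at least $1/2$.

We have $\mathbb E[H_1+H_2]=B$ and $\mathbb E[K_2]\le\sqrt B$. So on $E$:

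- $\mu_i=2$ whenever $H_2\ge\mathbb EH_2+2\sqrt B$;
- $\mu_i=0$ whenever $H_2+K_2<\mathbb E[H_2+K_2]-4\sqrt B$.

Both $H_2$ and $H_2+K_2$ are binomial with variance at least $B/8$, and they are independent of the first half. By the Berry–Esseen theorem, each of the two events above has probability at least an absolute constant $c>0$.

A first-half request of grade $1$ contributes $1$ to $D$ if it was selected and $\mu_i=2$. It also contributes $1$ if it was not selected and $\mu_i=0$. Conditional on any first-half history in $E$, site $i$ therefore contributes at least $cK_1\ge c\sqrt B/4$ in expectation. Sum over sites and use $B\ge T/(4m)$. ∎

### EC.3.2 Embedding the sites in attribute space

For $s\in\mathbb R^k$ with $s\perp\mathbf 1$ and $\|s\|_2\le1/4$, define
$$\theta(s)=\tfrac34\mathbf 1+s\in[\tfrac12,1]^k,\qquad\psi(s)=\tfrac12-\tfrac1k\|s\|_2^2,\qquad u=\tfrac4{3k}\mathbf 1 .$$
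Then $u\cdot\theta(s)=1$.

Let $\eta=\frac18m^{-1/(k-1)}$. By a volume comparison, the ball of radius $1/8$ in $\mathbf 1^\perp$ contains points $s_1,\dots,s_m$ at pairwise distances at least $\eta$. Define
$$\lambda_i=\Big(\tfrac12+\tfrac1k\|s_i\|_2^2\Big)u-\tfrac2ks_i .$$
Every coordinate of $\lambda_i$ is at least $\frac2{3k}-\frac1{4k}=\frac5{12k}$, and
$$\lambda_i\cdot\theta(s)=\psi(s)+\tfrac1k\|s-s_i\|_2^2.\tag{EC.7}$$

### EC.3.3 Proof of Theorem 2

*The fluctuation terms.* Let $m\le J$, and assume first that $T\ge C_0m$. Put $\varepsilon=\eta^2/(2k)$. A request of site $i$ and grade $v$ has attributes $\theta(s_i)$ and reward $\psi(s_i)+\varepsilon v\in[0,1]$. Location $i\le m$ has capacity vector $B\,\theta(s_i)$.

In hindsight, we can fill each location with the best requests of its own site. By the Chernoff bound, a site has fewer than $B$ requests with probability at most $e^{-B/4}$. Since $Be^{-B/4}\le2$,
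$$\mathbb E[\mathrm{OPT}]\ge B\sum_i\psi(s_i)+\varepsilon\,\mathbb E[S_T]-2m .$$

For an online policy, set $y_t=1$ if request $t$ is placed at the location of its own site. On each sample path, use the nonnegative prices $\pi_j=\lambda_j+\varepsilon\mu_ju$. Feasibility gives
$$\mathrm{ALG}\le\sum_jB\,\pi_j\cdot\theta(s_j)+\sum_j\ \sum_{t\text{ placed at }j}(r_t-\pi_j\cdot\theta_t).$$
By (EC.7), we have $\pi_j\cdot\theta(s_j)=\psi(s_j)+\varepsilon\mu_j$ and
$$r_t-\pi_j\cdot\theta_t=\varepsilon(v_t-\mu_j)-\tfrac1k\|s_{i_t}-s_j\|_2^2 .$$
For $j\ne i_t$, this is at most $2\varepsilon-\eta^2/k=0$. Dropping these terms yields
$$\mathrm{ALG}\le B\sum_i\psi(s_i)+\varepsilon(S_T-D).$$
By Lemma 6, the regret is at least $\varepsilon c_0\sqrt{mT}-2m$, and hence at least
$$c_k\sqrt T\,m^{\frac12-\frac2{k-1}}-2m.\tag{EC.8}$$
We may take $c_k\le2/\sqrt{C_0}$. Then (EC.8) is nonpositive for $T<C_0m$, so it is a valid lower bound in that case too.

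*The term $J$.* Take $m=J$ sites, and give location $i$ the capacity $\theta(s_i)$. The vectors $\theta(s_i)$ are distinct and have equal coordinate sums. So location $i$ can hold one request of site $i$ and no request of another site.

For each site, a request belongs to that site with reward $1$ with probability $1/(4T)$, and with reward $1/2$ with the same probability. Otherwise it has reward $0$ and attributes $\theta(s_1)$. The regret is a sum of nonnegative losses, one for each site.

Fix a site. With probability at least $1/16$, it receives exactly one request of positive reward in the first $\lfloor T/2\rfloor$ periods, and that reward is $1/2$. There are two cases.

- If the policy accepts this request, it loses $1/2$ when a request of reward $1$ arrives in the second half. This has probability at least $1-e^{-1/8}\ge1/9$.
- If it does not, it loses $1/2$ when no further request of positive reward arrives. This has probability at least $1/2$.

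The regret is therefore at least $J/288$.

*Combining the bounds.* Apply (EC.8) with $m=1$ and with $m=J$. The largest of these two bounds and $J/288$ is at least $c_k(J+\sqrt T+\sqrt TJ^{1/2-2/(k-1)})$, after decreasing $c_k$. ∎

### EC.3.4 Proof of Theorem 4(b)

We replace rewards by savings on one shared resource. Let $2m\le J$ and $T\ge C_0m$, and fix a unit vector $\nu\perp\mathbf 1$. A request of site $i$ and grade $v$ has attributes $\theta(s)$ with $s=s_i+\eta v\nu/16$.

Each site $i$ has a *regular* location and a *preferred* location. The preferred location has the constraint $u\cdot L_j\le B$, so it holds at most $B$ requests. Both draw on the shared resource, with respective coefficient vectors
$$\lambda_i\qquad\text{and}\qquad\lambda_i-\frac\eta{2k}\big(\nu-(\nu\cdot s_i)u\big).$$
Both vectors have positive coordinates, so $\mathcal K$ is bounded.

Put $\varepsilon=\eta^2/(32k)$. By (EC.7), a request $\xi$ of site $i$ and grade $v$ consumes the following amounts of the shared resource.

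- At its own regular location, it consumes $c(\xi)=\psi(s)+\|s-s_i\|_2^2/k$, which lies in $[0.46,0.51]$.
- At its own preferred location, it consumes $c(\xi)-\varepsilon v$.
- At either location of a site $j\ne i$, it consumes at least $\psi(s)+(x^2-\eta x/2)/k$, where $x=\|s-s_j\|_2\ge7\eta/8$. This is at least $c(\xi)$, because $\|s-s_i\|_2\le\eta/8$.

Hence the least possible consumption of the first $n$ requests is
$$\Phi_n=\sum_{t\le n}c(\xi_t)-\varepsilon S_n ,$$
and its increments lie in $[1/4,1]$. Give the shared resource the capacity $b=\mathbb E[\Phi_T]$. Then $N=\max\{n:\Phi_n\le b\}$, so $|N-T|\le4|\Phi_T-b|+1$. Changing one request changes $\Phi_T$ by at most $1$. The Efron–Stein inequality gives $\mathrm{Var}(\Phi_T)\le T$, and thus
$$\mathbb E|N-T|\le5\sqrt T.\tag{EC.9}$$

Given a policy, set $y_t=1$ if $t\le\tau$ and request $t$ goes to its own preferred location. This selection is non-anticipative. Let $D_n=S_n-\sum_{t\le n}y_tv_t\ge0$. Then $|D_{n+1}-D_n|\le2$. By (EC.6) and Lemma 6, $\mathbb E[D_T]\ge c_0\sqrt{mT}$.

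By time $\tau$, the policy has consumed at least $\Phi_\tau+\varepsilon D_\tau$. Therefore $\Phi_\tau\le b-\varepsilon D_\tau$, and $N\ge\tau+\varepsilon D_\tau-1$. Moreover,
$$D_\tau\ge D_T-2|N-T|-2(N-\tau).$$
Combining these inequalities with (EC.9) and $2\varepsilon\le1$ gives
$$2\,\mathbb E[N-\tau]+1\ge\varepsilon\sqrt T\,\big(c_0\sqrt m-10\big).$$

Let $m_0=\lceil(20/c_0)^2\rceil$ and $C_1=\max\{2m_0,C_0\}$. For $m\ge m_0$, the right-hand side is at least $c_k\sqrt T\,m^{1/2-2/(k-1)}$. Take $m=m_0$ if $k\le5$, and $m=\lfloor J/2\rfloor$ if $k\ge6$. ∎

### EC.3.5 Proof of Proposition 2

Use the arrivals of EC.3.1 with $m=J$. A request of site $i$ and grade $v$ has reward $v/2$ and attributes $\theta^i=(T^{-i},T^{-(J+1-i)})$, so $\kappa=T^J$. Location $i$ has capacity $B\theta^i$.

Since $B<T$, a request of any other site exceeds this capacity in one coordinate. Hence $\mathrm{OPT}=S_T/2$, and every policy selects at most $B$ requests per site. By (EC.6) and Lemma 6, the regret is at least $c_0\sqrt{JT}/2$. ∎
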